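# A One-Step Proof of the Error-Runtime Guarantees for Local-Update SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

In local-update SGD, workers train separate copies of a model and average them from time to time. Wang and Joshi (2019) proved that this method converges on smooth non-convex objectives when both the communication period and the learning rate vary, and they bounded its error in terms of wall-clock time. Their analysis controls the disagreement between workers by unrolling all updates since the last averaging step. We give a proof that never unrolls the updates. It uses a potential whose explicit weight counts down to the next averaging step. This potential obeys the descent inequality of serial SGD with one extra noise term, so the guarantees follow by telescoping. The assumptions and the range of learning rates are those of the original proof, and the error due to local updates improves by a factor of $\ln 2$.

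## 1 Introduction

Communication often dominates the cost of distributed stochastic gradient descent (SGD). Periodic-averaging SGD (PASGD) lowers this cost by letting each worker take $\tau$ steps between exchanges, at the price of a higher error floor. The AdaComm strategy of Wang and Joshi (2019) manages this trade-off by changing $\tau$ during training. It is supported by a convergence theorem for variable periods and learning rates (their Theorem 3) and an error-runtime bound for fixed ones (their Theorem 1). This paper derives both from one inequality about a single iteration.

**Unrolling the Local Updates.** The usual analysis follows the average of the local models (Stich, 2019; Wang & Joshi, 2018). A descent lemma bounds its progress up to the discrepancy between workers, and a second lemma bounds the discrepancy accumulated over a period. For the second lemma, Wang and Joshi (2019) expand each model into its past gradients and split the sum into signal and noise. They treat these parts by Jensen's inequality and by orthogonality across iterations, and then absorb the resulting double sum into the descent terms.

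Other analyses derive a recursion for the discrepancy and unroll that instead. Examples are Khaled et al. (2020) and Spiridonoff et al. (2020) for convex objectives, and Karimireddy et al. (2020) and Qin et al. (2022a) for non-convex ones. The last two also cover heterogeneous data, with smaller learning rates and larger constants.

**Need for Suitable Weights.** One can instead put the discrepancy into a potential function. This idea is not new. Potentials of the form "objective plus disagreement" are common in decentralized optimization. The closest precedent we know is the analysis of non-convex SVRG by Reddi et al. (2016), whose weights solve a backward linear recursion and vanish at the end of each epoch. We borrow that device. The usual geometric weights fall short of the guarantees sought here (Remark 1), and the new ingredient is a closed-form choice that attains them.

**Main Contributions.**

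1. We prove a descent inequality for a single iteration of PASGD (Lemma 1). No lemma on accumulated discrepancy, orthogonality across iterations, or double-sum estimate is needed.
2. By telescoping it, we obtain the adaptive convergence theorem, its non-asymptotic form and the error-runtime bound (Theorems 1 and 2). The constant in the local-update error drops from $1$ to $\ln 2$.
3. We show that the learning-rate condition, which appears in the proof of the original adaptive theorem but not in its statement, cannot be omitted (Appendix D). The convergence proofs do not depend on this part.

## 2 Problem Framework

**Objective and Stochastic Gradients.** There are $m$ workers minimizing an $L$-smooth function $F:\mathbb R^d\to\mathbb R$ with $F\ge F_{\inf}$. They draw independent unbiased gradients $g(x)$ with variance at most $\beta\|\nabla F(x)\|^2+\sigma^2$. Appendix A states these assumptions precisely.

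**PASGD with Variable Periods.** Fix learning rates $\eta_r>0$ and integer periods $\tau_r\ge1$ for $r\ge0$, and let $s_r=\sum_{j<r}\tau_j$. All workers start at $x_1$. Period $r$ consists of the iterations $k=s_r+1,\dots,s_r+\tau_r$, in which worker $i$ computes
$$
x^{(i)}_{k+1}=x^{(i)}_k-\eta_r\,g(x^{(i)}_k).
$$
After the last iteration of a period, every local model is replaced by the mean of all of them. We write $\bar x_k=\frac1m\sum_i x_k^{(i)}$. The averaging step does not change this mean.

**Admissible Learning Rates.** We call a pair $(\eta,\tau)$ *admissible* if
$$
\eta L\Big(1+\frac\beta m\Big)+\eta^2L^2(\tau-1)(\tau+2\beta)\le1. \tag{1}
$$
This is exactly the condition imposed in Appendix F of Wang and Joshi (2019). For $\beta=0$ it is the condition $\eta L+\eta^2L^2\tau(\tau-1)\le1$ of their Theorem 1.

**Runtime Model.** A local step takes a constant time $Y>0$, and an averaging step takes a constant time $D\ge0$.

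## 3 Jointly Analyzing Descent and Model Discrepancy

Consider one period, with parameters $(\eta,\tau)$. For local models $X=(x^{(1)},\dots,x^{(m)})$ with mean $\bar x$, the discrepancy is
$$
V(X)=\frac1m\sum_{i=1}^m\|x^{(i)}-\bar x\|^2 .
$$
When $n\in\{0,\dots,\tau\}$ local steps remain, we use the potential
$$
\Phi_n(X)=F(\bar x)+\frac{\eta L^2}{2}\,w_nV(X),\qquad w_n=\frac n{q_n},\qquad q_n=1-\frac{n(n-1)}{2\tau(\tau-1)}. \tag{2}
$$
For $\tau=1$ we set $q_0=q_1=1$. In all cases $\frac12\le q_n\le1$, so $w_n\le2n$.

The potential equals $F(\bar x)$ at both ends of the period: $V=0$ at the start, and $w_0=0$ at the end.

**Lemma 1 (One-step descent).** *Suppose that Assumptions 1–3 hold, $(\eta,\tau)$ is admissible and $0\le n<\tau$. Let $X^+$ result from any given $X$ by one local step at every worker. Then*
$$
\mathbb E\,\Phi_n(X^+)\le\Phi_{n+1}(X)-\frac\eta2\|\nabla F(\bar x)\|^2+\frac{\eta^2L\sigma^2}{2}\Big(\frac1m+\eta Lw_n\Big). \tag{3}
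$$

The proof is in Appendix B. The term $1/m$ is the noise of fully synchronous SGD. The term $\eta Lw_n$ charges the current noise in advance for the disagreement it can cause during the remaining $n$ steps. For this reason the proof never has to look back at earlier iterations.

**Remark 1 (Connection to Geometric Weights).** Two familiar shortcuts lead to geometric weights. To compare them with (2), take $\beta=0$ and $\tau$ large.

- The Lipschitz recursion $\mathbb EV(X^+)\le(1+\eta L)^2V(X)+\eta^2\sigma^2$ loses in the error. At the admissible rate $\eta=1/(L\tau)$, it gives a local-update constant tending to $(e^2-3)/4>1$.
- Young's inequality with a fixed parameter $\mu/\tau$ loses in the learning rate. It replaces $\tau(\tau-1)$ in (1) by about $\tau^2(e^\mu-1)/\mu^2$, which exceeds $1.54\,\tau^2$.

The weights (2) incur neither loss.

## 4 Convergence Guarantees

### 4.1 Adaptive Communication

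Summing (3) over the iterations gives the main theorem.

**Theorem 1 (Convergence with variable periods and learning rates).** *Suppose that Assumptions 1–3 hold.*

*(a) If $(\eta_r,\tau_r)$ is admissible for all $r<R$, then*
$$
\begin{aligned}
\sum_{r=0}^{R-1}\eta_r\sum_{k=1}^{\tau_r}\mathbb E\|\nabla F(\bar x_{s_r+k})\|^2
\le{}&2[F(x_1)-F_{\inf}]+\frac{L\sigma^2}{m}\sum_{r=0}^{R-1}\eta_r^2\tau_r\\
&+(\ln2)\,L^2\sigma^2\sum_{r=0}^{R-1}\eta_r^3\tau_r(\tau_r-1).
\end{aligned} \tag{4}
$$

*(b) If $(\eta_r,\tau_r)$ is admissible for all sufficiently large $r$, and*
$$
\sum_r\eta_r\tau_r=\infty,\qquad\sum_r\eta_r^2\tau_r<\infty,\qquad\sum_r\eta_r^3\tau_r^2<\infty, \tag{5}
$$
*then, as $R\to\infty$,*
$$
\mathbb E\left[\frac{\sum_{r=0}^{R-1}\eta_r\sum_{k=1}^{\tau_r}\|\nabla F(\bar x_{s_r+k})\|^2}{\sum_{r=0}^{R-1}\eta_r\tau_r}\right]\to0. \tag{6}
$$

Part (b) is Theorem 3 of Wang and Joshi (2019), with the learning-rate hypothesis of their proof made explicit. Part (a) is their non-asymptotic bound with $\ln2$ in place of $1$.

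Condition (5) forces $\eta_r\to0$. Eventual admissibility is therefore automatic when the periods are bounded, and in particular when they decrease. For unbounded periods, (5) alone does not imply (6), as Appendix D shows.

### 4.2 Error versus Wall-clock Time

With a fixed schedule, (4) converts directly into a runtime bound.

**Theorem 2 (Error-runtime bound).** *Under Assumptions 1–3, run PASGD with a fixed admissible pair $(\eta,\tau)$ for time $T>0$. Then the averaged models reached by that time satisfy*
$$
\mathbb E\min_k\|\nabla F(\bar x_k)\|^2\le\min_k\mathbb E\|\nabla F(\bar x_k)\|^2\le\frac{2[F(x_1)-F_{\inf}]}{\eta T}\Big(Y+\frac D\tau\Big)+\frac{\eta L\sigma^2}{m}+(\ln2)\,\eta^2L^2\sigma^2(\tau-1). \tag{7}
$$

The proof is in Appendix C. For $\beta=0$, this sharpens Theorem 1 of Wang and Joshi (2019), which they deduce from the analysis in Wang and Joshi (2018). For $\beta>0$, the learning-rate condition has to depend on $\beta$ (Appendix D).

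## 5 Concluding Remarks

With the potential (2), PASGD can be analyzed as serial SGD is, by proving one descent inequality and summing it. The period enters only through the weights, and the inequality they must satisfy is one application of Cauchy–Schwarz. Since the potential equals the objective at every averaging step, changing $\tau$ or $\eta$ between periods needs no further argument. We do not claim that the constant $\ln2$ is optimal.

## Appendix A. Assumptions

We use the assumptions of Wang and Joshi (2019). Independence across workers is implicit there, as the source of the factor $1/m$.

**Assumption 1 (Smoothness and lower bound).** $F$ is differentiable, $\nabla F$ is $L$-Lipschitz, and $F\ge F_{\inf}$.

**Assumption 2 (Unbiased gradients).** Given the past, the $m$ stochastic gradients of an iteration are independent, and each satisfies $\mathbb E\,g(x)=\nabla F(x)$.

**Assumption 3 (Variance).** Given the past, $\mathbb E\|g(x)-\nabla F(x)\|^2\le\beta\|\nabla F(x)\|^2+\sigma^2$, where $\beta,\sigma^2\ge0$.

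Since $\nabla F$ grows at most linearly, every iterate has a finite second moment, by induction. All expectations below are therefore finite.

## Appendix B. Proof of Lemma 1 and Theorem 1: Adaptive Communication

### B.1 Notations

Put $A=\tau(\tau-1)$, $V=V(X)$ and $V^+=V(X^+)$, and let $\bar x^+$ be the mean of $X^+$. Define
$$
h=\nabla F(\bar x),\qquad h_i=\nabla F(x^{(i)}),\qquad H=\frac1m\sum_i\|h_i\|^2,\qquad S=\beta H+\sigma^2 .
$$
By Assumption 3, $S$ bounds the mean of the workers' gradient variances.

### B.2 Proof of Lemma 1

**The weights.** For $0\le n<\tau$ and all vectors $y,z$, we claim that
$$
\|y\|^2+w_n\|y+z\|^2\le w_{n+1}\|y\|^2+A\|z\|^2. \tag{8}
$$
For $n=0$ this holds because $w_0=0$ and $w_1=1$. For $n\ge1$ we have $q_n=q_{n+1}+n/A$, so Cauchy–Schwarz gives
$$
\frac{\|y+z\|^2}{q_n}\le\frac{\|y\|^2}{q_{n+1}}+\frac{\|z\|^2}{n/A}.
$$
Multiplying by $n$ and adding $\|y\|^2\le\|y\|^2/q_{n+1}$ proves (8).

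**The objective.** This is the standard descent step, as in Wang and Joshi (2018). The mean of the $m$ stochastic gradients has expectation $\frac1m\sum_ih_i$ and, by independence, second moment at most $H+S/m$. Moreover,
$$
-2\langle h,h_i\rangle=\|h_i-h\|^2-\|h\|^2-\|h_i\|^2\le L^2\|x^{(i)}-\bar x\|^2-\|h\|^2-\|h_i\|^2 .
$$
The smoothness bound $F(\bar x^+)\le F(\bar x)+\langle h,\bar x^+-\bar x\rangle+\frac L2\|\bar x^+-\bar x\|^2$ therefore yields
$$
\mathbb EF(\bar x^+)\le F(\bar x)+\frac\eta2\big(L^2V-\|h\|^2-H\big)+\frac{\eta^2L}2\Big(H+\frac Sm\Big). \tag{9}
$$

**The discrepancy.** A mean minimizes the sum of squared distances, so replacing $\bar x^+$ by $\bar x$ in $V^+$ can only increase it. Since the noise has mean zero,
$$
\mathbb EV^+\le\frac1m\sum_i\|x^{(i)}-\bar x-\eta h_i\|^2+\eta^2S .
$$
Applying (8) with $y=x^{(i)}-\bar x$ and $z=-\eta h_i$ gives
$$
V+w_n\,\mathbb EV^+\le w_{n+1}V+\eta^2(AH+w_nS). \tag{10}
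$$

**The sum.** Add $\eta L^2/2$ times (10) to (9). The term $\eta L^2V/2$ cancels. What remains is (3) with the following extra term on the right:
$$
\frac\eta2\Big[\eta L\Big(1+\frac\beta m\Big)+\eta^2L^2(A+\beta w_n)-1\Big]H .
$$
Since $w_n\le2(\tau-1)$, the bracket is at most $0$ by (1). ∎

### B.3 Non-asymptotic Result (Theorem 1a)

Apply (3), conditionally on the past, to the steps $n=\tau_r-1,\dots,0$ of period $r$. Take expectations and add. The potential equals the objective at both ends of the period, so
$$
\eta_r\sum_{k=1}^{\tau_r}\mathbb E\|\nabla F(\bar x_{s_r+k})\|^2\le2\,\mathbb E\big[F(\bar x_{s_r+1})-F(\bar x_{s_{r+1}+1})\big]+\frac{L\sigma^2}m\eta_r^2\tau_r+L^2\sigma^2\eta_r^3\sum_{n<\tau_r}w_n. \tag{11}
$$
The bound $w_n\le2n$ gives $\sum_{n<\tau_r}w_n\le\tau_r(\tau_r-1)$, which is already the original constant. For the improvement, note that
$$
w_n=A\Big(1-\frac{q_{n+1}}{q_n}\Big)\le A\ln\frac{q_n}{q_{n+1}},\qquad\text{so}\qquad\sum_{n<\tau_r}w_n\le(\ln2)\,\tau_r(\tau_r-1).
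$$
Summing (11) over $r<R$ and using $F\ge F_{\inf}$ proves (4). ∎

### B.4 Asymptotic Result (Theorem 1b)

Suppose that admissibility holds for $r\ge r_0$, and sum (11) over $r_0\le r<R$. By (5) and $F\ge F_{\inf}$, the sum is bounded uniformly in $R$. The first $r_0$ periods contribute a finite constant. Thus the numerator in (6) has bounded expectation, while the denominator tends to infinity. ∎

## Appendix C. Proof of Theorem 2: Error-Runtime Bound

Let $K=\lceil T/(Y+D/\tau)\rceil$. The models $\bar x_1,\dots,\bar x_K$ are reached within time $(K-1)(Y+D/\tau)\le T$.

Shorten the last period, if necessary, so that the periods total $K$ iterations. This changes none of these models, and it preserves (1), whose left side increases with $\tau$. We now have $\sum_r\tau_r=K$ and $\sum_r\tau_r(\tau_r-1)\le K(\tau-1)$. Dividing (4) by $\eta K$ gives
$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(\bar x_k)\|^2\le\frac{2[F(x_1)-F_{\inf}]}{\eta K}+\frac{\eta L\sigma^2}m+(\ln2)\,\eta^2L^2\sigma^2(\tau-1).
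$$
A minimum is at most an average, and $1/K\le(Y+D/\tau)/T$. This proves (7). ∎

## Appendix D. Why a Learning-Rate Condition Is Needed

The two examples below explain why our statements include the condition used in the original proof.

### D.1 Dependence on $\beta$ in Theorem 2

Take $m=\tau=\eta=L=1$, $F(x)=x^2/2$ and $x_1=1$. Let $g(x)=(1+\xi)x$, where $\xi$ is a uniform random sign. Then $\beta=1$, $\sigma=0$ and $\eta L+\eta^2L^2\tau(\tau-1)\le1$. However, $|\nabla F(x_k)|=1$ for all $k$, while the right side of (7) tends to $0$ as $T\to\infty$.

### D.2 Condition (5) Alone Does Not Imply (6)

Qin et al. (2022b) show non-convergence for large constant learning rates and worker-dependent objectives. Here the objective is shared and the learning rate decays. Take $m=d=2$, $\eta_r=8^{-r}$ and $\tau_r=16^r$, so that (5) holds.

**The objective.** Let $\lambda=32$, define $b$ by $\lambda b=b+\pi/2$, and put $p=(b,b)$. Choose a smooth $\chi\ge0$ with compact support in $\{(u,v):b/2<\min(u,v)<2b\}$ that equals $1$ near the two segments $p+[0,\pi]e_i$, $i=1,2$. Set
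$$
f(u,v)=\chi(u,v)\,[2+\cos(u-b)+\cos(v-b)],\qquad F(x)=\sum_{r\ge0}\lambda^{2r}f(\lambda^{-r}x).
$$
The supports of the summands are disjoint and locally finite. Hence $F$ is smooth and nonnegative, and its Hessian is bounded by some $L$.

For $t\in[0,\pi]$, the gradient at $\lambda^r(p+te_i)$ is $-\lambda^r(\sin t)e_i$. A noiseless step in period $r$ therefore acts on this segment by $t\mapsto t+\eta_r\sin t$, a map that preserves $(0,\pi)$.

Let $t_r$ be the result of $\tau_r-1$ such steps starting from $t=\eta_r\lambda^{-r}$. While $t\le\pi/2$, each step multiplies $t$ by at least $1+2\eta_r/\pi$. Afterwards, each step multiplies $\pi-t$ by at most $1-2\eta_r/\pi$. So $O(r8^r)$ steps suffice to reach $\lambda^r(\pi-t)\le\eta_{r+1}$, and $t_r$ satisfies this inequality for all $r$ from some $r_0\ge1$ on. We number the periods starting from $r_0$.

**The noise.** Define the distinct diagonal points
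$$
z_{r_0}=\lambda^{r_0}p,\qquad z_{r+1}=\lambda^r\Big(p+\frac{t_r}2(e_1+e_2)\Big)\quad(r\ge r_0).
$$
By the choice of $b$, we have $\|z_r-\lambda^rp\|\le\eta_r$. Define $\zeta_{r,i}$ by
$$
z_r-\eta_r\big(\nabla F(z_r)+\zeta_{r,i}\big)=\lambda^rp+\eta_re_i .
$$
Since $\nabla F(\lambda^rp)=0$, we get $\|\zeta_{r,i}\|\le2+L$. Let the gradient noise at $z_r$ be uniform on $\pm\zeta_{r,1},\pm\zeta_{r,2}$, and let it vanish at all other points. Assumptions 1–3 then hold with $\beta=0$ and $\sigma=2+L$.

**Divergence.** Start at $z_{r_0}$, and suppose that period $r$ begins at $z_r$. Each of the following events has conditional probability at least $1/16$.

- The two workers draw $\zeta_{r,1}$ and $\zeta_{r,2}$ respectively. They then follow the two segments without noise, and the next period begins at $z_{r+1}$.
- Both workers draw $\zeta_{r,1}$. Their mean then follows one segment from $t<\pi/3$ to $t_r>2\pi/3$ in increments smaller than $\pi/3$. Some iterate of the period has $t\in[\pi/3,2\pi/3]$, where $\|\nabla F\|^2\ge\frac34\lambda^{2r}$.

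Consider the first event in periods $r_0,\dots,r-1$, followed by the second in period $r$. Since $\sum_{j\le r}\eta_j\tau_j\le2^{r+1}$, the expectation in (6), taken through period $r$, is at least
$$
16^{-r}\cdot\frac{8^{-r}\cdot\frac34\cdot32^{2r}}{2^{r+1}}=\frac38\cdot4^r\to\infty .\qquad∎
$$
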